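\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\sn}{\vec\sigma\cdot\vec n}

\title{The precision of approximate quantum states\\ from a single spherical average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Paini, Kalev, Padilha and Ruck that $M$ copies of an $N$--qubit state, with each qubit measured in a random direction, provide an unbiased estimate of the expectation value of any observable $O$ with standard deviation at most $\Vert O\Vert/\sqrt M$, for an explicit seminorm $\Vert O\Vert$. We replace each measurement outcome by the operator that produced it, and multiply estimators before averaging them. Both the mean and the variance then follow from $(\sn)^2=\id$ and one average, $\overline{n_\alpha n_\beta}=\delta_{\alpha\beta}/3$. No inversion formula, third moment or unitary design is needed, and the qubits are not sorted by the supports of Pauli strings. The same proof covers every distribution of directions for which the estimator is unbiased, and shows that the variance bound survives independent readout errors.
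\end{abstract}

\section{Introduction}
The density matrix of $N$ qubits has exponentially many entries, but many expectation values can be predicted from far less information. Paini, Kalev, Padilha and Ruck~\cite{PKPR}, building on~\cite{PK}, showed that it is enough to measure each qubit in a uniformly random direction and to store the directions and the outcomes. From $M$ repetitions they estimate any observable, with a statistical error controlled by $M$ and by a seminorm of the observable alone.

There are several routes to this theorem. The original one takes unbiasedness from group--theoretic tomography~\cite{DMP}, and finds the variance by integrating the joint distribution of the outcomes over two groups of qubits. The theory of classical shadows~\cite{HKP} reaches the same moments through the Haar averages of up to three copies of a qubit state. A more elementary argument~\cite{HBRM} applies when the directions are restricted to the coordinate axes, and can be carried over to the sphere by matching third moments. We return to these works in Sec.~\ref{sec:related}.

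Third moments arise because the variance involves two factors from the estimator and one from the Born probability. It is natural to ask whether they can be avoided, without paying for it in bookkeeping on $N$ qubits. In this article we show that they can. For a qubit, the product of two Pauli estimators corresponds to a multiple of the identity, and its average is the very integral that makes the estimator unbiased. The next section states the theorem and explains the idea. The complete proof consists of Eq.~\eqref{eq:two} in App.~\ref{app:one} and Eqs.~\eqref{eq:main} and~\eqref{eq:last} in App.~\ref{app:N}.

\section{Expectation value estimation with random observables}\label{sec:main}
We follow the notation of~\cite{PKPR}. The indices $\alpha,\beta$ run over $x,y,z$, while $\mu,\nu$ may also equal $0$, with $\sigma_0=\id$. A bar denotes the average over the measurement directions, and $\E$ the average over both directions and outcomes.

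\subsection{One qubit}
Draw a unit vector $\vec n$ uniformly from the sphere and measure $\sn$, obtaining $m=\pm1$. The estimators of the Pauli operators are
\begin{equation}\label{eq:R1}
R_1[\sigma_0]=1,\qquad R_1[\sigma_\alpha]=3\,n_\alpha\,m .
\end{equation}
Substituting the operator $\sn$ for its measured value $m$ turns them into the random observables
\begin{equation}\label{eq:X}
X_0(\vec n)=\id,\qquad X_\alpha(\vec n)=3\,n_\alpha\,\sn .
\end{equation}
We show in App.~\ref{app:one} that
\begin{equation}\label{eq:table}
\overline{X_\mu X_\nu}=w_{\mu\nu}\,\sigma_\mu\sigma_\nu,
\qquad
w_{\mu\nu}=\begin{cases}1&\text{if $\mu=0$ or $\nu=0$,}\\ 3\,\delta_{\mu\nu}&\text{otherwise.}\end{cases}
\end{equation}

\subsection{\boldmath$N$ qubits}
Let $\rho$ be a state of $N$ qubits. Draw $\vec n_1,\ldots,\vec n_N$ independently and uniformly, and measure $\sn_k$ on qubit $k$, obtaining $m_k$. These data form a \emph{snapshot}. The \emph{approximate state} consists of $M$ independent snapshots. It is specified by $3MN$ numbers, namely two angles and a sign per qubit and copy.

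For a string $i=(i_1,\ldots,i_N)$ put $P_i=\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_N}$, and write $0$ for the all--zero string. The estimator of an observable $O=\sum_i a_iP_i$, with real $a_i$, is
\begin{equation}
R[O]=\sum_i a_i\,R[P_i],\qquad R[P_i]=\prod_{k=1}^N R_1[\sigma_{i_k}](m_k,\vec n_k),
\end{equation}
and $\langle O\rangle_M$ is the mean of $R[O]$ over the $M$ snapshots. The seminorm of~\cite{PKPR} is
\begin{equation}\label{eq:norm}
\Vert O\Vert^2=\sum_{i,j\neq0}w_{ij}\,|a_i|\,|a_j|,\qquad w_{ij}=\prod_{k=1}^N w_{i_kj_k}=3^{r_{ij}}\Delta_{ij}.
\end{equation}
The last expression is the one used there: $r_{ij}$ counts the positions at which $i_k$ and $j_k$ are both nonzero, and $\Delta_{ij}$ is $1$ if the strings agree at all these positions and $0$ otherwise. Since $w_{00}=1$, adding qubits on which $O$ acts trivially leaves $\Vert O\Vert$ unchanged.

The main theorem of~\cite{PKPR} states that, \emph{for all $N$ and $M$, every state $\rho$ and every observable $O$,}
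\begin{equation}\label{eq:thm}
\E\,\langle O\rangle_M=\tr[\rho O],\qquad
\operatorname{Std}\bigl(\langle O\rangle_M\bigr)\leqslant\frac{\Vert O\Vert}{\sqrt M},
\end{equation}
\emph{and that the error is asymptotically normal as $M\to\infty$.} We prove this in App.~\ref{app:N}. The idea is that entanglement correlates the numbers $m_k$, but the matrices $X_\mu(\vec n_k)$ belonging to different qubits are independent, since they do not involve $\rho$ at all. It therefore suffices to take the tensor product of $N$ copies of Eq.~\eqref{eq:table}.

We end this section with two remarks. First, $R[O]=\tr[OK]$ with $K=\bigotimes_k\frac12(\id+3m_k\,\sn_k)$. Hence the inversion formula $\rho=\E K$, from which~\cite{PKPR} starts, is here a consequence of Eq.~\eqref{eq:thm}.

Second, the proof uses the distribution of each direction only through
\begin{equation}\label{eq:iso}
\overline{n_\alpha n_\beta}=\tfrac13\,\delta_{\alpha\beta}.
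\end{equation}
The theorem thus holds for any independent directions with this property, such as the three coordinate axes or the four vertices of a regular tetrahedron, chosen uniformly. The condition is also necessary. Indeed $\E R_1[\sigma_\alpha]=3\sum_\beta\overline{n_\alpha n_\beta}\,\tr[\rho\sigma_\beta]$, and this equals $\tr[\rho\sigma_\alpha]$ for all $\rho$ and $\alpha$ only if Eq.~\eqref{eq:iso} holds. The one integral in the proof is therefore equivalent to the unbiasedness of the estimator on a single qubit.

\section{Readout errors}\label{sec:noise}
Suppose that the recorded outcome is $\varepsilon_km_k$, where the signs $\varepsilon_k$ are independent of one another, of the directions and of the true outcomes, and $\varepsilon_k=-1$ with probability $p_k$. This replaces $X_\alpha$ by $\varepsilon_kX_\alpha$ on qubit $k$. Averaging over $\varepsilon_k$ multiplies $w_{0\alpha}$ and $w_{\alpha0}$ in Eq.~\eqref{eq:table} by $1-2p_k$, and leaves the other entries unchanged. No entry grows in modulus, so the argument of App.~\ref{app:N} gives
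\begin{equation}
\E\,\langle O\rangle_M=\sum_i a_i\tr[\rho P_i]\prod_{k:\,i_k\neq0}(1-2p_k),\qquad
\operatorname{Std}\bigl(\langle O\rangle_M\bigr)\leqslant\frac{\Vert O\Vert}{\sqrt M}.
\end{equation}
The first formula is the attenuation found in~\cite{PKPR}. The second shows that the fluctuations about the attenuated mean obey the noiseless bound. More general noise is treated in~\cite{KG}.

\section{Related work}\label{sec:related}
\textit{Approximate quantum states.}~The protocol, the seminorm and the theorem are due to~\cite{PK,PKPR}. Their proof uses $m^2=1$ and Eq.~\eqref{eq:iso}, as ours does. It also needs the $SU(2)$ inversion formula~\cite{DMP}. For each pair of strings it separates the qubits in the common support from the rest, marginalises over them, and restores them so that the inversion formula can be applied again. All of these steps are absent here.

\textit{Classical shadows.}~The closest earlier work is Lemma~4 in the supplement of Huang, Kueng and Preskill~\cite{HKP}. It contains the moment formula~\eqref{eq:main} for random Pauli measurements, and the reduction to one qubit by a tensor product is taken from there. Their single--qubit step uses the 3--design property of the Clifford group and the Haar moment formulas up to third order, which are obtained from sums over permutations of three copies (see~\cite{KG}). We replace that step by the line~\eqref{eq:two}. The same line gives unbiasedness, so there is no measurement channel to compute and invert. Third--order designs are also used in~\cite{Melegari} to explain why several Platonic measurements have equal variances. Writing the second moment as the expectation value of an operator is standard~\cite{HKP,Nguyen}.

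\textit{Measurements along the axes.}~Hadfield, Bravyi, Raymond and Mezzacapo~\cite[Lemma~1]{HBRM} derive the moments without designs. They check whether each string agrees with the sampled basis, and identify the product of two agreeing outcomes through the symmetric difference of their supports. Recent derivations argue similarly~\cite{Zambrano,IG}. This method relies on each estimator either vanishing or being proportional to an actual outcome of its Pauli string. That fails for a generic direction on the sphere, so a further comparison of moments is needed to reach Eq.~\eqref{eq:thm}. Our proof needs neither the agreement test nor the comparison, and contains the uniform choice of axes as a special case.

\section{Conclusions and outlook}
We have derived the precision of the approximate quantum state from the Born rule and one spherical average. Neither the moment formula nor the individual ingredients are new. The simplification comes from keeping $\sn$ as an operator and squaring it before averaging, after which the variance requires no integral beyond the one needed for the mean. In App.~\ref{app:extra} we show that the supplementary results of~\cite{PKPR} on random states and projectors also follow quickly, with a better exponent and one correction.

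The substitution of operators for outcomes is valid in any dimension, but the cancellation $(\sn)^2=\id$ is not. It would be interesting to apply it to other randomised measurements whose observables square to the identity, such as linear combinations of Majorana operators.

\begin{thebibliography}{99}
\bibitem{PKPR} M.~Paini, A.~Kalev, D.~Padilha and B.~Ruck, Estimating expectation values using approximate quantum states, Quantum \textbf{5}, 413 (2021), arXiv:2011.04754.
\bibitem{PK} M.~Paini and A.~Kalev, An approximate description of quantum states, arXiv:1910.10543 (2019).
\bibitem{DMP} G.~M.~D'Ariano, L.~Maccone and M.~Paini, Spin tomography, J.~Opt.~B \textbf{5}, 77 (2003).
\bibitem{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat.~Phys. \textbf{16}, 1050 (2020), arXiv:2002.08953.
\bibitem{HBRM} C.~Hadfield, S.~Bravyi, R.~Raymond and A.~Mezzacapo, Measurements of quantum Hamiltonians with locally-biased classical shadows, arXiv:2006.15788 (2020).
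\bibitem{KG} D.~E.~Koh and S.~Grewal, Classical shadows with noise, Quantum \textbf{6}, 776 (2022), arXiv:2011.11580.
\bibitem{Melegari} D.~Melegari, S.~Mangini, K.~Korhonen, H.~Vappula and D.~Cavalcanti, Exploiting overcompleteness of Platonic-solid POVMs for shadow estimation, arXiv:2608.26318 (2026).
\bibitem{Nguyen} H.~C.~Nguyen, J.~L.~B\"onsel, J.~Steinberg and O.~G\"uhne, Optimising shadow tomography with generalised measurements, arXiv:2205.08990 (2022).
\bibitem{Zambrano} L.~Zambrano, Classical shadows for non-iid quantum sources, arXiv:2603.05137 (2026), App.~E.
\bibitem{IG} L.~Ion and M.~Gessner, Quantum-enhanced metrology with classical shadows, arXiv:2610.35632 (2026), App.~C.
\end{thebibliography}

\appendix
\section{One qubit}\label{app:one}
The uniform distribution satisfies Eq.~\eqref{eq:iso}. The off--diagonal averages vanish by reflection, and the three diagonal ones are equal and sum to $1$. Using $(\sn)^2=\id$, we obtain
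\begin{equation}\label{eq:two}
\overline{X_\alpha}=3\sum_\beta\overline{n_\alpha n_\beta}\,\sigma_\beta=\sigma_\alpha,
\qquad
\overline{X_\alpha X_\beta}=9\,\overline{n_\alpha n_\beta}\,\id=3\,\delta_{\alpha\beta}\,\id .
\end{equation}
As $X_0=\id$ and $\sigma_\alpha^2=\id$, this is Eq.~\eqref{eq:table}.

\section{\boldmath$N$ qubits}\label{app:N}
For fixed directions, the $m_k$ are the measured values of the commuting operators $\sn_k$, each acting on its own qubit. By the Born rule, the mean of a polynomial in the $m_k$ is the expectation value in $\rho$ of the same polynomial in these operators. We apply this to $R[P_i]R[P_j]$ and average over the independent directions, factor by factor:
\begin{equation}\label{eq:main}
\E\bigl(R[P_i]R[P_j]\bigr)
=\tr\Bigl[\rho\bigotimes_{k=1}^N\overline{X_{i_k}(\vec n_k)X_{j_k}(\vec n_k)}\Bigr]
=w_{ij}\tr[\rho P_iP_j].
\end{equation}
Taking $j=0$ gives $\E R[P_i]=\tr[\rho P_i]$, and so $\E R[O]=\tr[\rho O]$. Since $P_iP_j$ is unitary, $|\tr[\rho P_iP_j]|\leqslant1$, and therefore
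\begin{equation}\label{eq:last}
\var R[O]\leqslant\E\bigl(R[O]-a_0\bigr)^2=\sum_{i,j\neq0}a_ia_j\,w_{ij}\tr[\rho P_iP_j]\leqslant\Vert O\Vert^2 .
\end{equation}
Finally, $\langle O\rangle_M$ is the mean of $M$ independent copies of the bounded variable $R[O]$. Its variance is $\var R[O]/M$, and the central limit theorem applies. This proves the theorem.\hfill$\square$

\section{The seminorm, random states and projectors}\label{app:extra}
Nothing in this appendix is needed for the theorem.

\textit{The seminorm.}~Let $b$ be uniform in $\{x,y,z\}^N$, and put $g_i(b)=\prod_{k:\,i_k\neq0}3\,\delta_{i_kb_k}\geqslant0$. The mean of $g_ig_j$ is $w_{ij}$, so $\Vert O\Vert$ is the $L^2$ norm of $\sum_{i\neq0}|a_i|\,g_i$. Homogeneity and the triangle inequality follow.

\textit{Random states.}~Draw $\rho$ from any ensemble with mean $\id/2^N$. The average of $\tr[\rho P_iP_j]$ is then $\delta_{ij}$. By Eq.~\eqref{eq:last}, the average of $\var R[O]$ is at most $\Vert O\Vert_2^2=\sum_{i\neq0}3^{r_{ii}}a_i^2$, the square of the smaller seminorm of~\cite{PKPR}.

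\textit{Projectors.}~Let $\Pi=\bigotimes_k\frac12(\id+s_k\sigma_z)$, with $s_k=\pm1$, project onto a computational basis state. Then $\Vert\Pi\Vert_2^2=1-4^{-N}$. Summing Eq.~\eqref{eq:main} qubit by qubit gives
\begin{equation}
\var R[\Pi]=\tr[\rho V]-\tr[\rho\Pi]^2,\qquad V=\bigotimes_{k=1}^N\bigl(\id+\tfrac12s_k\sigma_z\bigr).
\end{equation}
Now let $\rho$ be a Haar--random pure state in dimension $d=2^N$. We use the standard fact that $\rho\otimes\rho$ has mean $(\id+\mathrm{SWAP})/(d(d+1))$. Since $\tr V=d$ and $\tr V^2=d\,(5/4)^N$, the variable $\tr[\rho V]$ has mean $1$ and variance $((5/4)^N-1)/(d+1)<(5/8)^N$. Chebyshev's inequality gives, for every $\epsilon>0$,
\begin{equation}
\Pr\bigl(\var R[\Pi]>1+\epsilon\bigr)\leqslant\epsilon^{-2}\,(5/8)^N .
\end{equation}
The corresponding variance estimate in~\cite{PKPR} is $(3/4)^N$.

The conclusion is stated there with $\Vert\Pi\Vert_2^2$ in place of $1+\epsilon$, but some slack is necessary. The diagonal entries of $\rho$ are distributed as $e_t/\sum_{t'} e_{t'}$, with $e_1,\ldots,e_d$ independent standard exponential variables. The numbers $c_t=V_{tt}-1$ satisfy
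\[
\sum_tc_t=0,\qquad \sum_tc_t^2=(5/2)^N-2^N,\qquad \max_tc_t^2\leqslant(9/4)^N=o\Bigl(\sum_tc_t^2\Bigr).
\]
By Lindeberg's theorem for $\sum_tc_t(e_t-1)$ and the law of large numbers for $\sum_te_t$, the variable $(8/5)^{N/2}(\tr[\rho V]-1)$ converges in distribution to a standard normal one. Both $4^{-N}$ and $\tr[\rho\Pi]^2$, whose mean is $2/(d(d+1))$, are negligible on this scale. Hence the probability that $\var R[\Pi]\leqslant\Vert\Pi\Vert_2^2$ tends to $1/2$ rather than to $1$. This does not affect the main theorem.

\end{document}
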